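# The Improved Empirical Fisher Method Equalises Margins and, with Many Classes, Nearly Maximises Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The improved empirical Fisher (iEF) method of Wu et al. imitates the Gauss-Newton (GN) algorithm by prescribing how fast each per-sample loss falls. With $N$ samples and $C$ classes, this controls only $N$ of the $N(C-1)$ degrees of freedom in the predictions. This paper asks what happens to the others, and hence which classifier iEF learns. A *two-sided margin* is introduced, which is positive exactly when the iEF matrix has rank $N$ uniformly over all logits. Under this condition, and for logits affine in the parameters, iEF converges in direction from every initialisation to a classifier that gives all samples the same margin. There can be exponentially many such limits although the loss is convex. When the logit Jacobian has full row rank, each of them has at least the margin of the GN limit. For every sign-symmetric data distribution, iEF fits asymptotically at least half as many samples as the model can separate, and this factor is tight. The factor disappears for Gaussian models with many classes. With Gaussian Jacobians, iEF has a sharp threshold at $2N\log C$ parameters. Below it, the iEF flow breaks down in finite time from every initialisation. Above it, every limit is asymptotically the maximum-margin direction. The same threshold holds for softmax regression on Gaussian inputs, where the margin is within a factor $\sqrt2+o(1)$ of the maximum.

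## 1 Introduction

Approximate Natural Gradient Descent (NGD) methods are usually compared by how quickly they reduce the training loss. An over-parameterised classifier can drive this loss to zero in many ways, so the pre-conditioner also decides which classifier is returned.

The iEF method [1] solves one $N\times N$ linear system built from per-sample gradients. Its right-hand side makes each loss fall at the rate that gradient descent on the logits would give. GN realises that descent when the logit Jacobian has full row rank, and this is the motivation for iEF. For $C\ge3$, however, the loss of a sample does not say how the remaining probability is shared among the wrong classes. GN controls these shares and iEF leaves them free.

This freedom has two consequences that, to our knowledge, have not been studied. First, iEF and GN may learn different classifiers. Second, the Gram matrix that iEF inverts depends on the free shares, even in a linear model. The analysis in [1] assumes that this matrix stays invertible, on the grounds that the number of parameters $P$ is much larger than $N$. The standard sufficient condition, linear independence of the gradients of all logit gaps, needs $P\ge N(C-1)$. For prompt tuning of a language model, as in [1], this can fail with a single sample.

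**Contributions:** A geometric condition on the data is identified that keeps the Gram matrix invertible at all times (see Sec. 4). Under it, both the iEF flow and the full-batch iEF iteration are proved to converge in direction, and their limits are compared with the GN and maximum-margin classifiers (see Sec. 5). The condition and the margin are then evaluated on random data (see Sec. 6). In two Gaussian models, $P\gg N$ is insufficient and $P\ge N(C-1)$ is unnecessary: the threshold is $2N\log C$. No algorithm can separate these data with asymptotically fewer parameters. Thus iEF, which never imposes an inequality constraint, has the capacity and nearly the margin of a support vector machine when there are many classes.

## 2 Related Work

**Methods Based on Per-sample Gradients:** Wu et al. [1] prove an $O(1/t)$ loss bound for the iEF flow, conditional on a full-rank Gram matrix. Sven [2] applies a truncated pseudo-inverse of the same Jacobian. Fast Gauss-Newton [3] uses the true-versus-rest margin Jacobian, which is the matrix $H$ below, and has a stationarity guarantee for a damped variant. Global convergence results for exact NGD, such as [4], require the output Jacobian to have full row rank. These results do not identify the multiclass classifier that is learned.

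**Implicit Bias:** Gradient descent on separable data converges to the maximum-margin direction [5]. For two classes and linearly independent inputs, Kerekes et al. [6] show that natural gradient flow instead equalises the margins and tends to the least-squares interpolant. This is the closest earlier result. In that setting the equal-margin classifiers form an affine space, whereas for $C\ge3$ they form a union of polyhedra that is generally non-convex. Multiclass least squares is known to coincide with maximum margin when the input dimension is sufficiently larger than $N$ [7]. The present results allow it to be far smaller than $N$.

**Storage Capacity:** The binary capacity is due to Cover [8], and multiclass perceptrons were studied by replica methods in [9]. Barnfield et al. [10] and Giorlandino et al. [11] recently proved that linear associative memories with $C=N$ have their separability threshold at $2N\log N$ parameters. Those theorems concern the existence of a separator, and the constant $2$ in that role is not claimed as new here. What is new is that the per-sample gradients remain independent *at every parameter value* up to the same threshold, and that iEF attains it from every initialisation.

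## 3 Preliminaries

**Classification with Affine Logits:** Sample $n$ has label $y_n$ and logits
$$z_n=b_n+A_n\theta,\qquad A_n\in\mathbb R^{C\times P}.$$
This covers softmax regression and linearised fine-tuning, where $b_n$ holds the pre-trained logits. Write $p_n=\operatorname{softmax}(z_n)$, $\hat p_n=p_n(y_n)$ and $l_n=-\log\hat p_n$. Unless otherwise stated, a pair $(n,c)$ has $c\ne y_n$, and norms are Euclidean or Frobenius. The gradient of the gap $z_{ny_n}-z_{nc}$ is
$$a_{nc}=A_n^\top(e_{y_n}-e_c).$$
The *margin* of $\theta\neq0$ is $\min_{n,c}a_{nc}^\top\theta/\|\theta\|$. The data are *separable* if some $\theta$ has positive margin.

**The IEF Flow:** Let $\nabla_\theta l\in\mathbb R^{N\times P}$ be the Jacobian of the per-sample losses, and let $s_n=\|\nabla_{z_n}l_n\|^2$. The un-damped, full-batch flow of [1] is
$$\dot\theta=-\nabla_\theta l^\top(\nabla_\theta l\,\nabla_\theta l^\top)^{-1}s.\tag{1}$$
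A solution is called *global* if it exists, with invertible Gram matrix, for all $t\ge0$. The *iEF iteration* is the Euler scheme for Eqn. (1) with constant step size $\eta$. Its $j$-th iterate is placed at time $t=\eta j$, with linear interpolation in between.

Define the log-odds and the wrong-class shares by
$$m_n=\log\frac{\hat p_n}{1-\hat p_n},\qquad q_{nc}=\frac{p_n(c)}{1-\hat p_n},\qquad q_{ny_n}=0,$$
and put $u_n=e_{y_n}-q_n$. Then $1\le\|u_n\|^2\le2$, $\nabla_{z_n}m_n=u_n$ and $\nabla_{z_n}l_n=-(1-\hat p_n)u_n$. Let $H=H(q)\in\mathbb R^{N\times P}$ have rows $u_n^\top A_n=\sum_cq_{nc}a_{nc}^\top$. Eqn. (1) becomes
$$\dot\theta=H^\top(HH^\top)^{-1}h,\qquad h_n=(1-\hat p_n)\|u_n\|^2.\tag{2}$$
Hence $\dot m_n=h_n$, so $\frac{d}{dt}(m_n+e^{m_n})=\|u_n\|^2\in[1,2]$. Every global solution therefore satisfies
$$m_n=\log t+O(1),\qquad \limsup_{t\to\infty}t\,e^{-m_n}\le1,\qquad\int_0^th_n=\log t+O(1).\tag{3}$$
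Since $1-\hat p_n\le l_n\le e^{-m_n}$, this recovers the conditional rate of [1]. It also shows that no global solution exists on non-separable data.

## 4 Two-Sided Margin

### 4.1 Formal Definition

For a sign pattern $\omega\in\{\pm1\}^N$, let
$$\rho(\omega)=\max_{\|\theta\|\le1}\ \min_{n,c}\ \omega_n\,a_{nc}^\top\theta.$$
The maximum margin is $\rho_{\max}=\rho(\mathbf 1)$, which is zero on non-separable data. The **two-sided margin** is
$$\rho_\pm=\min_\omega\rho(\omega).$$
It is positive when, for every subset of the samples, some $\theta$ ranks the label strictly first in $A_n\theta$ on that subset and strictly last on its complement. It depends on neither the offsets nor the initialisation.

In the minima below, each $q_n$ ranges over all probability vectors with $q_{ny_n}=0$. Define
$$\sigma=\min_q\ \min\Big\{\|H(q)^\top\alpha\|:\ \sum\nolimits_n\alpha_n^2\|u_n\|^2=1\Big\}.$$
The iEF matrix of [1] is $\nabla_\theta l^\top\operatorname{diag}(s)^{-1}\nabla_\theta l=H^\top\operatorname{diag}(\|u_n\|^{-2})H$. For $P\ge N$, $\sigma^2$ is thus the infimum of its $N$-th largest eigenvalue over all values of the logits.

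**Lemma 4.1.** *The two-sided margin satisfies*
$$\rho_\pm=\min_q\ \min_{\|\alpha\|_1=1}\|H(q)^\top\alpha\|.$$
*In particular, $\rho_\pm>0$ if and only if $\sigma>0$, if and only if $H(q)$ has full row rank for every $q$. In that case, whenever $w=H^\top\alpha$ and $Hw=f$,*
$$\|w\|\le\frac{\|f\|_\infty}{\rho_\pm},\qquad\|\alpha\|_1\le\frac{\|f\|_\infty}{\rho_\pm^2},\qquad\sigma^2\|w\|^2\le\sum_n\frac{f_n^2}{\|u_n\|^2}.\tag{4}$$

For $C=2$, this reduces to the known link between margin shattering and the Gram matrix [12]. Because the lemma is uniform in $q$, it also applies when an arbitrary network is added to the logits.

**Corollary 4.2.** *Let $z_n=A_n\theta+f_n(\phi)$, with each $f_n$ twice continuously differentiable, and train $(\theta,\phi)$ jointly by the iEF flow. If the matrices $A_n$ have $\rho_\pm>0$, then every initialisation gives a global solution, and $l_n(t)\le(1+o(1))/t$.*

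Both results are proved in Appendix A. The rank assumption of [1] therefore holds for smooth networks of any depth that have a trainable linear skip connection with $\rho_\pm>0$.

### 4.2 Illustration

Take two samples with label $1$, three classes and three parameters:
$$z_1=(\theta_1,0,0),\qquad z_2=(2\theta_1+\theta_2,\ \theta_3,\ -\theta_3).$$
The rows of $H(q)$ are $(1,0,0)$ and $(2,1,q_{23}-q_{22})$, so $\rho_\pm>0$. Along the flow, $q_{23}-q_{22}=-\tanh\theta_3$. Thus $\dot\theta_3=-\dot\theta_2\tanh\theta_3$, and $e^{\theta_2}\sinh\theta_3$ is conserved. Eqn. (3) gives $\theta_1=\log t+O(1)$ and $\theta_2-|\theta_3|=-\log t+O(1)$. Consequently,
$$\frac{\theta(t)}{\log t}\to\begin{cases}(1,-\tfrac12,\tfrac12)&\text{if }\theta_3(0)>0,\\ (1,-\tfrac12,-\tfrac12)&\text{if }\theta_3(0)<0,\\ (1,-1,0)&\text{if }\theta_3(0)=0.\end{cases}$$

The maximum-margin solution $(1,0,0)$ gives the second sample twice the margin of the first, and iEF must remove this surplus. Tying both wrong classes costs squared norm $2$. From almost every initialisation, iEF promotes just one wrong class, which costs $3/2$.

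Copies of this example on disjoint parameters evolve independently. Hence a convex problem with $N$ samples can have $2^{N/2}$ distinct iEF limits, each with an open basin of attraction.

## 5 Implicit Bias of IEF

### 5.1 Convergence Analysis

Define the set of equal-margin classifiers and the ties of such a classifier by
$$\mathcal M=\{v:\ \min\nolimits_c a_{nc}^\top v=1\text{ for every }n\},\qquad T(v)=\{(n,c):a_{nc}^\top v=1\}.$$
A point $v\in\mathcal M$ is *critical* if it lies in the span of $\{a_{nc}:(n,c)\in T(v)\}$. Equivalently, it is the minimum-norm solution of its own tie equations. There are finitely many critical points, because each set of ties determines at most one. Put $R=\max_{n,c}\|a_{nc}\|$.

**Theorem 5.1.** *Suppose $\rho_\pm>0$. From any initialisation, run the iEF flow, or the iEF iteration with $0<\eta\le\rho_\pm^2/(4R^2)$. The trajectory is defined for all $t$, satisfies $l_n(t)\le(1+o(1))/t$, and*
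$$v=\lim_{t\to\infty}\frac{\theta(t)}{\log t}$$
*exists and is a critical point of $\mathcal M$. Its margin $\rho_{\rm iEF}=1/\|v\|$ satisfies*
$$\rho_{\rm iEF}\ \ge\ \max\Big\{\frac{\rho_\pm}{\sqrt2},\ \frac{\sigma}{\sqrt N}\Big\}.\tag{5}$$

The proof is in Appendix B. It shows that, on the time scale $\log\log t$, the rescaled parameter asymptotically decreases its norm along the faces of $\mathcal M$. Neither generic data nor convergence of the shares $q$ is required.

### 5.2 Connection to GN and Maximum Margin

Let $A\in\mathbb R^{NC\times P}$ stack the matrices $A_n$. The GN flow is $\dot\theta=-(A^\top A)^+\nabla_\theta\sum_nl_n$.

**Corollary 5.2.** *Let $v$ be any limit in Theorem 5.1.*

1. *If $A$ has full row rank, then $\theta(t)/\log t$ converges under the GN flow to the minimum-norm interpolant $v_{\rm GN}$ of the centred one-hot labels, and*
$$\|v_{\rm GN}\|^2=\|v\|^2+\|v_{\rm GN}-v\|^2.$$
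2. *The cosine between $v$ and the maximum-margin direction is at least $\rho_{\rm iEF}/\rho_{\max}$.*

The margin of $v_{\rm GN}$ is $1/\|v_{\rm GN}\|$. In the setting that motivates iEF, any disagreement between its limit and that of GN is therefore a strict gain in margin.

**Remark 5.3.** The factor $\sqrt2$ in Eqn. (5) comes from the range of $\|u_n\|^2$. If the scaling vector in Eqn. (1) is changed to $s_n=\|\nabla_{z_n}l_n\|_\infty^2=(1-\hat p_n)^2$, the flow converges in direction to a critical point with margin at least $\rho_\pm$. The same holds for $s_n=l_n$, which gives the untruncated flow of Sven [2] (see Appendix B.4).

## 6 Capacity and Margin on Random Data

The two-sided margin is a minimum over $2^N$ problems, so it might be much smaller than $\rho_{\max}$. It is evaluated here in three settings, with proofs in Appendix C. Each event below depends only on the matrices $A_n$ and the labels. The conclusions thus hold simultaneously for all offsets and initialisations.

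### 6.1 Arbitrary Symmetric Distributions

Let a superscript denote the number of samples.

**Theorem 6.1.** *Let the pairs $(A_n,y_n)$ be i.i.d., with $(-A_n,y_n)$ distributed as $(A_n,y_n)$. For every $\delta\ge0$ and $M\ge2N$,*
$$\Pr\big(\rho_\pm^{(N)}>\delta\big)\ \ge\ \Pr\big(\rho_{\max}^{(M)}>\delta\big)-\exp\Big(-\frac{(M-2N)^2}{2M}\Big).$$

Suppose, for example, that $(2+\varepsilon)N$ samples can be separated with margin above $\delta$ with high probability as $N\to\infty$. Then iEF fits $N$ samples with margin above $\delta/\sqrt2$ with high probability. No assumption is made on moments, covariance or $C$.

The factor $2$ cannot be lowered. For $C=2$ and Gaussian data, $(2-\varepsilon)P$ samples are separable with high probability [8], while the Gram matrix is singular once $N>P$.

### 6.2 Gaussian Jacobians

Suppose $A$ has independent standard Gaussian entries and the labels are fixed. This describes training, in a random $P$-dimensional subspace, a linearised network whose tangent kernel on the training logits is the identity.

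**Theorem 6.2.** *For all $C\ge2$, $N$, $P$ and $x>0$, with probability at least $1-e^{-Nx^2/2}$,*
$$\sigma/\sqrt N\ \ge\ \sqrt{P/N}-\sqrt{2\log C}-4-x.\tag{6}$$
*Fix $\varepsilon\in(0,1)$ and let $C\to\infty$, with $N$ and $P$ depending arbitrarily on $C$. The following hold with probability tending to one.*

1. *If $P\ge(2+\varepsilon)N\log C$, then Theorem 5.1 applies and, uniformly over its limits,*
$$\rho_{\rm iEF}=(1-o(1))\,\rho_{\max}=(1+o(1))\Big(\sqrt{P/N}-\sqrt{2\log C}\Big).$$
*The angle between any such limit and the maximum-margin direction tends to zero.*
2. *If $P\le(2-\varepsilon)N\log C$, then the iEF flow has no global solution.*

### 6.3 Softmax Regression

Now let $z_n=b_n+Wx_n$, where the inputs $x_n\sim\mathcal N(0,I_d)$ are independent and the labels are fixed, with $k$ samples per class. Then $N=Ck$ and $P=Cd$. Put
$$B=\sqrt{d/k}-4,\qquad L=\sqrt{2\log C},\qquad\rho_0=\frac{B-L}{\sqrt C}.$$

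**Theorem 6.3.** *If $B>L$, then with probability at least $1-Ce^{-k/2}$,*
$$\rho_\pm\ge\rho_0,\qquad\rho_{\rm iEF}\ \ge\ \frac{\rho_0}{\min\{\sqrt2,\ 1+L/B\}}.\tag{7}$$
*Moreover, fix $\varepsilon\in(0,1)$ and $C\ge C_0(\varepsilon)$, and let $k\to\infty$ with $P/N=d/k\to\beta\in(0,\infty)$. The following hold with probability tending to one.*

1. *If $\beta\ge(2+\varepsilon)\log C$, then $B>L$ and $\rho_{\max}\le(1+\varepsilon)\rho_0$.*
2. *If $\beta\le(2-\varepsilon)\log C$, then the iEF flow has no global solution.*

For large $C$, the iEF margin is therefore within a factor $\sqrt2+o(1)$ of the maximum above the threshold, and is asymptotically maximal when $P\gg N\log C$. The two variants in Remark 5.3 are asymptotically maximal throughout the range in part 1.

For $C=1000$, the condition $B>L$ holds once $d\ge0.06N$, whereas linearly independent inputs require $d\ge N$. The gain over GN in Corollary 5.2 can also be arbitrarily large. For $\beta>C$, the GN margin tends to $\sqrt{(\beta-C)/(C-1)}$, which vanishes as $d/N\downarrow1$ (see Appendix C.5). At that point, Eqn. (7) still gives an iEF margin of at least $1-O(\sqrt{\log C/C})$.

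## 7 Conclusions and Future Work

This paper describes the classifier learned by iEF with affine logits. The method equalises the per-sample margins and uses the uncontrolled wrong-class logits to reduce the parameter norm. This makes the limit depend on the initialisation, and it lets iEF exceed the GN margin. On Gaussian data with many classes, it lets iEF work up to the separability threshold with a nearly maximal margin. Natural next steps are mini-batch iEF, directional convergence in networks that learn features, and the test error of the limits.

## Appendix A: Properties of the Two-Sided Margin

*Proof of Lemma 4.1.* By the minimax theorem,
$$\rho(\omega)=\min_\pi\Big\|\sum\nolimits_{n,c}\omega_n\pi_{nc}a_{nc}\Big\|,$$
where $\pi$ ranges over probability vectors on the pairs $(n,c)$. As $\omega$ and $\pi$ vary, the arrays $(\omega_n\pi_{nc})$ are exactly the arrays $(\alpha_nq_{nc})$ with $\|\alpha\|_1=1$. This proves the formula, and the equivalences follow by compactness.

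If $w=H^\top\alpha$ and $Hw=f$, then
$$\|w\|^2=\alpha^\top f\le\|\alpha\|_1\|f\|_\infty,\qquad\|\alpha\|_1\le\|w\|/\rho_\pm.$$
These give the first two bounds in Eqn. (4). The third follows from
$$\alpha^\top f\le\Big(\sum_n\alpha_n^2\|u_n\|^2\Big)^{1/2}\Big(\sum_n\frac{f_n^2}{\|u_n\|^2}\Big)^{1/2},$$
since the first factor is at most $\|w\|/\sigma$. ∎

*Proof of Corollary 4.2.* Eqn. (2) holds with $H$ replaced by the Jacobian $\tilde H$ of $m$ with respect to $(\theta,\phi)$. This matrix contains $H(q)$ as a block of columns, so $\|\tilde H^\top\alpha\|\ge\rho_\pm\|\alpha\|_1$ everywhere. The vector field is therefore continuously differentiable. Since $\|h\|_\infty\le2$, the preceding argument bounds its norm by $2/\rho_\pm$. All solutions are thus global. The derivation of Eqn. (3) used only $\dot m=h$, so it still applies. ∎

## Appendix B: Convergence Analysis

Theorem 5.1 is proved in B.1–B.3. Implied constants may depend on the data, the offsets, the step size and the initialisation.

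### B.1 Growth of the Log-Odds

For the flow, global existence and Eqn. (3) are already established. For the iteration, every step is defined by Lemma 4.1. We verify Eqn. (3) with $m$, $q$, $\hat p$ and $h$ evaluated at the most recent iterate.

At iterate $j$, put $M_j=\min_nm_n$ and $\pi_j=(1+e^{M_j})^{-1}$. By Eqn. (4), the step has norm at most $2\eta\pi_j/\rho_\pm$. The matrix $-\nabla_\theta^2m_n$ is the covariance of $a_{nc}$ under $c\sim q_n$, so it lies between $0$ and $R^2I$. Taylor's theorem gives
$$m_n^{(j+1)}=m_n^{(j)}+\eta h_n^{(j)}-E_{nj},\qquad0\le E_{nj}\le\frac{2\eta^2R^2\pi_j^2}{\rho_\pm^2}\le\frac{\eta\pi_j^2}{2}.\tag{8}$$

Since $\rho_\pm\le R$, we have $\eta\le1/4$, so $m\mapsto m+\eta/(1+e^m)$ is increasing. Hence $M_{j+1}\ge M_j+\eta\pi_j(1-\pi_j/2)$. It follows that $M_j\to\infty$ and
$$e^{M_{j+1}}-e^{M_j}\ge\eta(1-\pi_j)(1-\pi_j/2)=\eta-o(1).$$
In the other direction, $m_n$ increases by at most $2\eta/(1+e^{m_n})\le1/2$ per step, so $e^{m_n}$ increases by at most $4\eta$. This proves the first two parts of Eqn. (3).

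Also $\pi_j=O(1/j)$, so the errors in Eqn. (8) are summable, which proves the third part. The loss bound extends to the interpolated trajectory because the steps tend to zero.

### B.2 Convergence in Direction

The flow and the iteration can now be treated together. Put $\tau=\log t$, and let a prime denote $d/d\tau$. By Eqns. (2)–(4), almost everywhere
$$\theta'=H^\top\alpha,\qquad H\theta'=th,\qquad\limsup\|th\|_\infty\le2,\qquad\limsup\|\alpha\|_1\le2/\rho_\pm^2.\tag{9}$$

The log-odds $m_n$ differ from the smallest gap of sample $n$ by at most $\log C$, and $q_{nc}=\exp(m_n-z_{ny_n}+z_{nc})$. Eqn. (3) therefore gives
$$\min_ca_{nc}^\top\theta=\tau+O(1),\qquad q_{nc}=\exp\big(\tau-a_{nc}^\top\theta+O(1)\big).\tag{10}$$

Let $\kappa=\log\tau$ and $V(\kappa)=\theta/\tau$, for $\kappa\ge0$. Then
$$\frac{dV}{d\kappa}+V=\theta'=\sum_{n,c}\alpha_nq_{nc}a_{nc}.\tag{11}$$
By Eqn. (9), $V$ is bounded and Lipschitz. By Eqn. (10), its accumulation points lie in $\mathcal M$. The next steps use the limit-curve method for differential inclusions [13], with all details included.

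**Step 1: Limit curves decrease the norm.** Let $\kappa_j\to\infty$. Along a subsequence, $V(\kappa_j+\cdot)$ converges uniformly on $[0,1]$ to a Lipschitz curve $Z$ in $\mathcal M$. Along a further subsequence, the shifted coefficients $\alpha_nq_{nc}$ converge weakly in $L^2[0,1]$ to functions $\lambda_{nc}$. Passing to the limit in the integral form of Eqn. (11) gives
$$\frac{dZ}{d\kappa}+Z=\sum_{n,c}\lambda_{nc}a_{nc}\quad\text{almost everywhere}.$$

On the set where $a_{nc}^\top Z>1$, the shifted $q_{nc}$ tend to zero pointwise by Eqn. (10). Dominated convergence shows that $\lambda_{nc}=0$ almost everywhere on this set. Thus
$$\frac{dZ}{d\kappa}+Z\in\operatorname{span}\{a_{nc}:(n,c)\in T(Z)\}\quad\text{almost everywhere}.\tag{12}$$

Consider an interior time at which $Z$ is differentiable, and a pair $(n,c)$ that is tied at that time. The function $a_{nc}^\top Z\ge1$ has a minimum there, so its derivative vanishes. Hence $dZ/d\kappa$ is orthogonal to the span in Eqn. (12), and
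$$\frac{d}{d\kappa}\|Z\|^2=-2\Big\|\frac{dZ}{d\kappa}\Big\|^2\quad\text{almost everywhere}.$$
Together with Eqn. (12), this proves the following fact:

> (∗) If $\|Z(\kappa_0)\|\ge\|Z(0)\|$ for some $\kappa_0\in(0,1]$, then $Z$ is constant on $[0,\kappa_0]$ and $Z(0)$ is critical.

**Step 2: The norm converges.** Suppose it does not. Choose
$$\liminf\|V\|<\ell_1<\ell_2<\limsup\|V\|$$
such that no critical point has norm $\ell_1$. This is possible because there are finitely many critical points.

There are arbitrarily late intervals on which $\|V\|$ starts at $\ell_1$, stays at least $\ell_1$ and ends at $\ell_2$. Since $V$ is Lipschitz, their lengths are at least some $\kappa_0\in(0,1]$. A limit curve taken at their left endpoints has $\|Z(\kappa_0)\|\ge\|Z(0)\|=\ell_1$. By (∗), $Z(0)$ is critical, which is a contradiction.

**Step 3: The curve converges.** By Step 2, every limit curve has constant norm. By (∗), every accumulation point of $V$ is critical. The accumulation set of a bounded continuous curve is connected, and here it is finite. It is therefore a single critical point $v$.

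### B.3 Margin Bounds

Write $\overline f=\tau^{-1}\int_1^\tau f$ for the running average in $\tau$, so that $\overline{\theta'}\to v$. For $(n,c)\notin T(v)$, Eqn. (10) gives $q_{nc}\to0$. Hence $Hv\to\mathbf 1$, and
$$v^\top\theta'=\alpha^\top Hv=\mathbf 1^\top\alpha+o(1).$$
Averaging and using Eqn. (9),
$$\|v\|^2=\lim\overline{\mathbf 1^\top\alpha}\le\limsup\overline{\|\alpha\|_1}\le2/\rho_\pm^2.\tag{13}$$

For the second bound, apply Eqn. (4) with $f=th$. The iEF scaling has $h_n/\|u_n\|^2=1-\hat p_n$, so by Eqn. (3),
$$\sigma^2\|\theta'\|^2\le\sum_n t(1-\hat p_n)\cdot th_n\le(1+o(1))\sum_nth_n.$$
Since $th_n\,d\tau=h_n\,dt$, Eqn. (3) also gives $\overline{th_n}\to1$. By Cauchy–Schwarz,
$$\|v\|^2\le\limsup\overline{\|\theta'\|^2}\le N/\sigma^2.$$
This completes the proof of Theorem 5.1. ∎

### B.4 Consequences

*Proof of Corollary 5.2.* If $A$ has full row rank, the GN flow gives $\dot z_n=e_{y_n}-p_n$ and $\theta(t)-\theta(0)=A^+(z(t)-z(0))$. Again $\dot m_n=h_n$, so $m_n=\log t+O(1)$.

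For two wrong classes, $\frac d{dt}(z_{nc}-z_{nc'})=-(p_n(c)-p_n(c'))$, so $|z_{nc}-z_{nc'}|$ does not increase. The sum of the logits is constant. Therefore $z_n/\log t\to e_{y_n}-\mathbf 1/C$, which identifies $v_{\rm GN}$.

All gaps of $v_{\rm GN}$ equal $1$. Hence $v_{\rm GN}-v$ is orthogonal to $a_{nc}$ for every $(n,c)\in T(v)$, and therefore to the critical point $v$. This proves part 1.

For part 2, let $v_*$ be the minimum-norm point of the convex set $\{w:a_{nc}^\top w\ge1\text{ for all }n,c\}$. Then $\|v_*\|=1/\rho_{\max}$. The set contains $v$, so $v^\top v_*\ge\|v_*\|^2$. Divide by $\|v\|\|v_*\|$. ∎

*Proof of Remark 5.3.* For a general scaling vector, Eqn. (2) holds with $h_n=s_n/(1-\hat p_n)$.

If $s_n=(1-\hat p_n)^2$, then $\frac d{dt}(m_n+e^{m_n})=1$, and we keep $\tau=\log t$. If $s_n=l_n$, then $l_n(t)=l_n(0)e^{-t}$, and we take $\tau=t$.

In both cases $h$ is bounded along the trajectory, so the solution is global. Moreover $m_n=\tau+O(1)$ and $H\theta'\to\mathbf 1$. Appendix B.2 and Eqn. (13) then apply with the constant $2$ in Eqn. (9) replaced by $1$. ∎

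## Appendix C: Analysis on Random Data

### C.1 Proof of Theorem 6.1

A family $\mathcal E\subseteq\{\pm1\}^M$ *shatters* an index set if every sign pattern on that set extends to a member of $\mathcal E$. Pajor's lemma [14] states that $\mathcal E$ shatters at least $|\mathcal E|$ sets. The related bound of capacity by twice the VC dimension is classical, see [15]. Counting the shattered sets gives a statement about a typical sample.

For $M$ samples, let $\mathcal E=\{\omega:\rho(\omega)>\delta\}$. By independence and symmetry, each $\rho(\omega)$ has the law of $\rho_{\max}^{(M)}$. Thus
$$\mathbb E|\mathcal E|=2^M\Pr\big(\rho_{\max}^{(M)}>\delta\big).$$

Removing samples cannot decrease a margin. If $\mathcal E$ shatters a fixed set of at least $N$ indices, the first $N$ samples in that set therefore have two-sided margin above $\delta$. Taking expectations in Pajor's lemma gives
$$\Pr\big(\rho_{\max}^{(M)}>\delta\big)\le\Pr\big(\rho_\pm^{(N)}>\delta\big)+2^{-M}\sum_{j<N}\binom Mj.$$
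Hoeffding's inequality bounds the last term by $\exp(-(M-2N)^2/(2M))$. ∎

### C.2 Gaussian Tools

The following is Gordon's min-max comparison [16], combined with Gaussian concentration for 1-Lipschitz functions.

**Lemma C.1.** *Let $G$ be a standard Gaussian matrix, let $\mathcal U$ and $\mathcal V$ be compact sets of unit vectors, and let $\psi$ be continuous on $\mathcal U$. With probability at least $1-e^{-x^2/2}$,*
$$\min_{u\in\mathcal U}\max_{w\in\mathcal V}\big[u^\top Gw+\psi(u)\big]\ \ge\ \mathbb E\max_{w\in\mathcal V}g^\top w-\mathbb E\max_{u\in\mathcal U}\big[g^\top u-\psi(u)\big]-x,$$
*where each $g$ is a standard Gaussian vector of the appropriate dimension.*

Unless specified, $\psi=0$. We also use these standard facts for $g\in\mathbb R^j$:

- $\sqrt j-1\le\mathbb E\|g\|\le\sqrt j$.
- $\max_i|g_i|$ has mean at most $\sqrt{2\log 2j}$ and variance at most $1$.
- $\mathbb E\max_ig_i$ is at most $\sqrt{2\log j}$, and is asymptotic to it.

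For large $C$, put $r=\lceil\log^2C\rceil$. Let $\mu$ be the expected average of the $r$ largest of $C-1$ independent standard Gaussians. Taking the maximum in each of $r$ disjoint blocks of size $\lfloor(C-1)/r\rfloor$ gives the lower bound in
$$(1-o(1))\sqrt{2\log C}\le\mu\le\sqrt{2\log C}.\tag{14}$$
This quantity is used only in the upper bounds on $\rho_{\max}$, which serve as the benchmark for iEF. Averages over the strongest competitors also appear in [10].

### C.3 Proof of Theorem 6.2

**Lower bound on $\sigma$.** Let $\mathcal U\subset\mathbb R^{NC}$ consist of all unit vectors of the form $(\alpha_nu_n)_n$. Then $\sigma=\min_{\lambda\in\mathcal U}\|A^\top\lambda\|$. Every such vector has $\|\alpha\|\le1$, so
$$g^\top\lambda\le\Big(\sum_n\max_c(g_{ny_n}-g_{nc})^2\Big)^{1/2}.$$
By Jensen's inequality and the triangle inequality in $L^2$, the right-hand side has mean at most
$$\sqrt N\big(2+\sqrt{2\log2C}\big)\le\sqrt N\big(3+\sqrt{2\log C}\big).$$
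Lemma C.1, with $\mathcal V$ the unit sphere of $\mathbb R^P$ and deviation $x\sqrt N$, gives Eqn. (6).

**Upper bound on $\rho_{\max}$.** Put $\nu=\sqrt{N(1+1/r)}$. Let $\mathcal V$ consist of the unit vectors $(u_n)_n/\nu$ in which each $q_n$ is uniform on $r$ wrong classes. Then $\mathbb E\max_{w\in\mathcal V}g^\top w=N\mu/\nu$.

If $\rho_{\max}>0$, a unit maximiser $\theta$ satisfies $w^\top A\theta\ge N\rho_{\max}/\nu$ for every $w\in\mathcal V$. Apply Lemma C.1 to $-A^\top$, with $\mathcal U$ the unit sphere of $\mathbb R^P$. With probability at least $1-e^{-Nx^2/2}$,
$$\rho_{\max}\le\Big[\sqrt{1+1/r}\,\big(\sqrt{P/N}+x\big)-\mu\Big]_+.\tag{15}$$

**Conclusion.** Take $x=(\log C)^{1/4}$.

In part 1, $\sqrt{P/N}-\sqrt{2\log C}$ is at least a fixed positive multiple of $\sqrt{P/N}$. The right-hand sides of Eqns. (6) and (15) differ from it by $o(\sqrt{P/N})$. The claims follow from $\sigma/\sqrt N\le\rho_{\rm iEF}\le\rho_{\max}$ and Corollary 5.2.

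In part 2, Eqns. (14) and (15) give $\rho_{\max}=0$ for large $C$. By Eqn. (3), there is no global solution. ∎

### C.4 Proof of Theorem 6.3

Let $X\in\mathbb R^{N\times d}$ have rows $x_n^\top$.

**Step 1: A uniform inequality.** The soft-thresholding calculation used here is standard in sparse recovery [17]. Fix a class $c$ and put $\psi(\lambda)=L\sum_{n:y_n\ne c}|\lambda_n|$. Then
$$\max_{\|\lambda\|=1}\big[g^\top\lambda-\psi(\lambda)\big]\le\Big(\sum_{n:y_n=c}g_n^2+\sum_{n:y_n\ne c}(|g_n|-L)_+^2\Big)^{1/2}.$$
With $\varphi$ the Gaussian density,
$$\mathbb E(|g_n|-L)_+^2=2\int_0^\infty x^2\varphi(x+L)\,dx\le e^{-L^2/2}=1/C.$$
The maximum therefore has mean at most $\sqrt{2k}$.

Apply Lemma C.1 to $X$, with both sets equal to unit spheres and deviation $\sqrt k$. Note that $\sqrt d-1-\sqrt{2k}-\sqrt k\ge B\sqrt k$. By homogeneity, with probability at least $1-e^{-k/2}$, every $\lambda\in\mathbb R^N$ satisfies
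$$\|X^\top\lambda\|+\psi(\lambda)\ge B\sqrt k\,\|\lambda\|\ge B\sum_{n:y_n=c}|\lambda_n|.$$

Take a union bound over the classes. For any $\Lambda\in\mathbb R^{N\times C}$, apply the inequality for class $c$ to column $c$, and sum. By Cauchy–Schwarz,
$$\sqrt C\,\|\Lambda^\top X\|\ \ge\ B\sum_n|\Lambda_{ny_n}|-L\sum_n\sum_{c\ne y_n}|\Lambda_{nc}|.\tag{16}$$

**Step 2: Proof of Eqn. (7).** If $\Lambda$ has rows $\alpha_nu_n^\top$, then $H^\top\alpha$ is the matrix $\Lambda^\top X$. Both sums in Eqn. (16) equal $\|\alpha\|_1$. Lemma 4.1 gives $\rho_\pm\ge\rho_0$, and Theorem 5.1 gives $\rho_0\|v\|\le\sqrt2$.

Next apply Eqn. (16) to the running average $\overline\Lambda$ along a trajectory. Here $\overline\Lambda^\top X\to v$, the first sum is at least $\overline{\mathbf 1^\top\alpha}$, and the second is at most $\overline{\|\alpha\|_1}$. By Eqn. (13),
$$\sqrt C\,\|v\|\ge B\|v\|^2-2L/\rho_0^2.$$
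With $\xi=\rho_0\|v\|$, this reads $\xi(\xi-1+L/B)\le2L/B$. Hence $\xi\le1+L/B$, which proves Eqn. (7).

**Step 3: A certificate for $\rho_{\max}$.** From here on, $C$ is fixed and $o(1)$ means convergence to zero in probability as $k\to\infty$. Let $Y\in\mathbb R^{N\times C}$ hold the one-hot labels, and put
$$S=Y^\top X,\qquad\Pi=I-YY^\top/k,\qquad\Gamma=I-\mathbf 1\mathbf 1^\top/C.$$
We may write $X=YS/k+\Pi\tilde X$, with $\tilde X$ standard Gaussian and independent of $S$. The matrix $U=(SS^\top)^{-1/2}S$ has orthonormal rows. Since $SS^\top/k^2\to\beta I$, we have $S/k=\sqrt\beta\,U+o(1)$.

Given $S$, the matrix $G=\tilde XU^\top$ is standard Gaussian and independent of $\tilde X(I-U^\top U)$. Let row $n$ of $Q$ be uniform on the $r$ wrong classes with the largest $G_{nc}$. Since $Y^\top\Pi=0$,
$$\frac{(Y-Q)^\top X}{k}=\frac{(Y-Q)^\top Y}{k}\,\frac Sk-\frac{Q^\top\Pi G}{k}\,U-E,\qquad E=\frac{Q^\top\Pi\tilde X(I-U^\top U)}{k}.$$

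The law of large numbers gives three facts.

- The matrix $Q^\top Y/k$ has zero diagonal, and its other entries tend to $1/(C-1)$. Thus $(Y-Q)^\top Y/k\to\frac C{C-1}\Gamma$.
- Since $Y^\top G/k\to0$, the matrices $Q^\top\Pi G/k$ and $Q^\top G/k$ have the same limit. This limit is invariant under permutations of the classes, has trace $C\mu$ and has zero column sums. It therefore equals $\frac C{C-1}\mu\Gamma$.
- Column $Q_c$ satisfies $\|Q_c\|^2/k\to1/r$. Given $S$ and $G$, row $c$ of $E$ has squared norm distributed as $\|\Pi Q_c\|^2\chi^2_{d-C}/k^2$. Every row of $E$ thus has norm at most $\sqrt{\beta/r}+o(1)$.

Suppose $\rho_{\max}>0$, and let $W$ be a unit maximiser with rows $w_c$. Then $\Gamma W=W$, because centring the rows preserves all gaps and would otherwise reduce the norm. Put $D=\sum_c\|w_c\|\in[1,\sqrt C]$. Since $N\rho_{\max}\le\langle(Y-Q)^\top X,W\rangle$, we obtain
$$C\rho_{\max}\le\frac C{C-1}\big(\sqrt\beta-\mu\big)\langle U,W\rangle+\big(\sqrt{\beta/r}+o(1)\big)D.\tag{17}$$

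**Step 4: Above the threshold.** Let $\beta\ge(2+\varepsilon)\log C$. Then $\sqrt\beta\ge\mu$ and $\langle U,W\rangle\le D\le\sqrt C$, so
$$\sqrt C\,\rho_{\max}\le\frac C{C-1}\big(\sqrt\beta-\mu\big)+\sqrt{\beta/r}+o(1).$$
The quantity $\sqrt\beta-L$ is at least a fixed positive multiple of $\sqrt\beta$. By Eqn. (14), for $C\ge C_0(\varepsilon)$ we eventually have $B>L$, and the right-hand side is at most $(1+\varepsilon)(B-L)$ with probability tending to one. This proves part 1.

**Step 5: Below the threshold.** Let $\beta\le(2-\varepsilon)\log C$, and take $C$ large enough that $\beta/C\le1/16$ and $\mu>\sqrt\beta$. Apply Lemma C.1 to $X^\top$, with $\mathcal U$ the unit sphere, $\mathcal V=\{\pm1\}^N/\sqrt N$ and deviation $0.04\sqrt N$. Since $\sqrt{2/\pi}-0.25-0.04>1/2$, with probability tending to one,
$$\|Xw\|_1\ge\tfrac N2\|w\|\quad\text{for all }w.$$

Suppose $\rho_{\max}>0$. Each vector $Wx_n$ sums to zero and has its largest entry at $y_n$. That entry is at least $\|Wx_n\|_1/(2C)$. Therefore
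$$\frac{\langle S,W\rangle}{k}\ge\frac1{2N}\sum_c\|Xw_c\|_1\ge\frac D4,\qquad\text{so}\qquad\langle U,W\rangle\ge\Big(\frac1{4\sqrt\beta}-o(1)\Big)D.$$
Eqn. (17) now gives
$$\frac{C\rho_{\max}}D\le-\frac{\mu-\sqrt\beta}{4\sqrt\beta}+\sqrt{\beta/r}+o(1).$$
For large $C$, the first term is below a negative constant depending only on $\varepsilon$, while $\sqrt{\beta/r}\le\sqrt{2/\log C}$. This contradicts $\rho_{\max}>0$. The data are thus non-separable with probability tending to one, and part 2 follows from Eqn. (3). ∎

### C.5 Margin of GN in Softmax Regression

For $d>N$, Corollary 5.2 gives
$$\|v_{\rm GN}\|^2=\operatorname{tr}\big(\Gamma Y^\top(XX^\top)^{-1}Y\Gamma\big).$$
For a fixed vector $a\ne0$, the standard Wishart identity states that $\|a\|^2/(a^\top(XX^\top)^{-1}a)$ has law $\chi^2_{d-N+1}$. Apply it to the $C$ columns of $Y\Gamma$, whose squared norms sum to $k(C-1)$. For $d/k\to\beta>C$, this gives $\|v_{\rm GN}\|^2\to(C-1)/(\beta-C)$ in probability, as used in Sec. 6.3.

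## Appendix D: Limitations

**Scope of the Dynamics:** All results concern un-damped, full-batch training. Directional convergence is proved only for affine logits, and Corollary 4.2 gives only global existence and the loss rate. Theorem 5.1 does not say which critical point a given initialisation selects. When $\rho_\pm=0<\rho_{\max}$, some trajectories may still be global, and this case is not analysed.

**Scope of the Margin Bounds:** For softmax regression with $P$ of order $N\log C$, it remains open whether the constant-factor loss in Eqn. (7) is real for the original iEF scaling. The results in Sec. 6 concern fitting and margins on random data, and make no claim about test error.
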